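# A Sharp Mixing–Variance Law For Scalable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual reinforcement learning (RL) agent pays twice for living in a large environment. It must wait for its starting state to be forgotten, and it must average out the noise in its returns. Riemer et al. [1] argued that the first cost, the mixing time, is at least of order $|\mathcal S|^{1/n}$ when $n$ dimensions of an MDP are scaled together. We show that this is one endpoint of a law linking the two costs. Under a precise form of the square–cube assumption used in their proof,

$$t_{\rm mix}\cdot t_{\rm var}^{\,2n-1}\ \ge\ c\,|\mathcal S|^2 ,$$

where $t_{\rm var}\le 3t_{\rm mix}$ measures the largest per-step variance of the return. The law is sharp along its whole range. In noisy grid worlds of side $\nu$ and dimension $n\ge2$, we prove that the variance itself is at least of order $\nu^{1-1/(2n)}$, and that this exponent is attained. We also derive a regret lower bound in a small neighborhood of every scalable chain. None of these results assumes reversibility.

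## 1 Introduction

Continual RL is tested on small problems and intended for large ones, so it matters how the cost of evaluating a policy grows with the problem. The main theorem of Riemer et al. [1] states that scalable MDPs have polynomial mixing times. Their argument arrives at $t_{\rm mix}\in\Omega(|\mathcal S|^{1/n})$ and at a factor $|\mathcal S|^{1/(6n)}$ in the regret. However, slow mixing need not mean noisy returns. An agent that circulates regularly through its tasks mixes very slowly, while its long-run returns hardly fluctuate. We determine how far mixing time and variance can be traded against each other.

Our contributions are as follows.

1. **A Precise Scaling Hypothesis:** The theorem of [1] fails under the literal definition given there (Example 1). Definition 2 makes explicit the square–cube law on which its proof relies.
2. **The Mixing–Variance Law:** Theorem 1 proves $t_{\rm mix}t_{\rm var}^{2n-1}\ge c|\mathcal S|^2$. This contains the bound $|\mathcal S|^{1/n}$ and improves it whenever $t_{\rm var}\ll|\mathcal S|^{1/n}$, up to $|\mathcal S|^2$.
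3. **Polynomial Variance:** Theorem 2 finds the exact order of the smallest possible variance in noisy grid worlds, in every dimension $n\ge2$.
4. **Regret Near The Given Dynamics:** Theorem 3 gives a regret factor between $|\mathcal S|^{1/(2n)}$ and $|\mathcal S|^{1/2}$, depending on the variance. Its hard instances are small perturbations of the given chain.

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 The Continual RL Setting

### 2.1 Average Reward, Bias And Variance

We consider a finite MDP with states $\mathcal S$, $|\mathcal S|\ge2$, and actions $\mathcal A$.

**Assumption 1.** Every stationary policy induces an irreducible, aperiodic chain.

This is the assumption of [1] with transient states removed. Fix any stationary policy. Let $P$ be its transition matrix, $\mu$ its steady-state distribution, and $L=I-P$. Norms and inner products are taken under $\mu$, and the trajectory $(s_t)$ is stationary unless stated otherwise. We write

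$$\bar f=f-\mu(f),\qquad {\rm sp}(f)=\max f-\min f,\qquad \mathcal E(u)=\langle u,Lu\rangle=\tfrac12\mathbb E\,(u(s_1)-u(s_0))^2 .$$

The *mixing time* $t_{\rm mix}$ is the first $t$ with $\max_s d_{\rm TV}(P^t(s,\cdot),\mu)\le1/4$.

A reward $r:\mathcal S\to\mathbb R$ has rate $\rho=\mu(r)$. Its *bias* $h_r$ is the mean-zero solution of $Lh_r=\bar r$. Its *variance* is

$$\sigma^2(r)=\mathbb E\,\big(h_r(s_1)-Ph_r(s_0)\big)^2=\lim_{H\to\infty}\frac1H{\rm Var}\sum_{t<H}r(s_t).$$

**Definition 1.** The **variance time** is $t_{\rm var}=1+\max_{r:\mathcal S\to[0,1]}\sigma^2(r)$. The **memory time** $t_{\rm mem}$ is the largest $T$ for which some $g:\mathcal S\to[-1,1]$ satisfies

$$\|\bar g\|_1\ge1/4\qquad\text{and}\qquad\|Lg\|_\infty\le2/T. \tag{1}$$

It is $0$ if there is no such $g$.

Thus a long memory time means that some feature varies widely across typical states, yet takes a long time to change in expectation.

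### 2.2 Tasks As Regions

Following [1], we view tasks as regions of the state space. The *residence time* $\tau$ of a partition of $\mathcal S$ is defined by

$$1/\tau=\mathbb P(s_0\text{ and }s_1\text{ lie in different regions}).$$

## 3 Scalable MDPs And The Square–Cube Law

Definition 1 of [1] asks that parameters grow proportionally and that some region keep more steady-state mass than its boundary. This does not force polynomial mixing.

**Example 1 (Doubling).** Let $\mathcal S=\mathbb Z_\nu$. Under every action, $s$ moves to $2s$ or $2s+1$ with equal probability. Then $\mu$ is uniform, and about half of the region $\{0,\dots,\lfloor\nu/2\rfloor\}$ is interior. After $t$ steps the state is $2^ts+U$, with $U$ uniform on $\{0,\dots,2^t-1\}$. Hence $t_{\rm mix}\le\log_2\nu+3$. All bias spans are therefore $O(\log\nu)$, and (3) below shows that the leading term of the regret has no polynomial factor from mixing either.

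The proof in [1] additionally assumes that regions obey the volume-to-surface law of $n$-dimensional bodies. We state this at every scale.

**Definition 2.** Let $K\ge1$ and $\nu=|\mathcal S|^{1/n}$. A chain is **$(n,K)$-scalable** if, for each integer $1\le\ell\le\nu$, there is a partition of $\mathcal S$ with residence time at least $\ell/K$ whose regions each have mass at most $K\ell^n/|\mathcal S|$.

**Definition 3.** Let $\mathcal S=\mathbb Z_\nu^n$ with its $\ell_\infty$ distance $d$. A chain is a **grid world** with constant $K$ if, for all $s$,

$$\sum_{s'}P(s,s')\,d(s,s')\le K\qquad\text{and}\qquad K^{-1}\le|\mathcal S|\,\mu(s)\le K.$$

It is **noisy** if also $P(s,s')\ge1/K$ for all lattice neighbors $s,s'$.

Every grid world is $(n,2nK)$-scalable. To see this, cut each coordinate circle into $\lceil\nu/\ell\rceil$ arcs of length at most $\ell$, and rotate the cuts uniformly at random. A step of length $x$ changes box with probability at most $2nx/\ell$. Some rotation therefore has residence time at least $\ell/(2nK)$.

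From now on, $c$ and $C$ denote positive constants depending only on $n$ and $K$, and $\asymp$ means equality up to such constants.

## 4 Polynomial Mixing And Polynomial Variance

We first record how the three times are related.

**Proposition 1.** *For every chain as above:*

- *(a) $\sigma^2(Lu)=\|u\|_2^2-\|Pu\|_2^2\le2\mathcal E(u)\le4t_{\rm var}\|Lu\|_\infty^2$ for every $u$.*
- *(b) $\sum_i\sigma^2(\mathbf 1_{\mathcal R_i})\le4t_{\rm var}$ for disjoint sets $\mathcal R_i$.*
- *(c) $t_{\rm var}\le3t_{\rm mix}$ and $t_{\rm mem}^2\le1400\,t_{\rm var}t_{\rm mix}$.*
- *(d) $t_{\rm mem}\le8\max_{r:\mathcal S\to[0,1]}{\rm sp}(h_r)$.*

The key observation concerns a region that is visited rarely, but whose total occupation time has small variance. The visits must then be regular, so the state must contain a clock that records when the next one is due. Write

$$q_T(\mathcal R)=\mathbb P(s_t\in\mathcal R\text{ for some }0\le t<T).$$

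**Proposition 2 (Hidden Clocks).** *Let $\mathcal R\neq\emptyset$ and let $T\ge1$ be an integer. If $q_T(\mathcal R)\le1/40$ and $\sigma^2(\mathbf 1_{\mathcal R})\le\mu(\mathcal R)^2T/3600$, then $t_{\rm mem}\ge T$.*

This gives a dichotomy for tasks that needs no geometry.

**Proposition 3.** *Suppose a partition has residence time $\tau$ and regions of mass at most $m\le1/80$. Then either $t_{\rm var}>10^{-7}\tau$ or $t_{\rm mem}\ge\tau/(160m)$.*

For $N\ge80$ equally likely tasks, the bottleneck argument of [1, Proposition 2] gives $t_{\rm mix}\in\Omega(\tau)$. Propositions 1 and 3 show that either the variance is already $\Omega(\tau)$, or $t_{\rm mix}\in\Omega(\tau N^2)$. Choosing the best scale gives our main result.

**Theorem 1 (Mixing–Variance Law).** *Every $(n,K)$-scalable chain with $|\mathcal S|\ge80K$ satisfies*

$$t_{\rm mem}\ge c\max\Big\{|\mathcal S|^{1/n},\ \frac{|\mathcal S|}{t_{\rm var}^{\,n-1}}\Big\}\qquad\text{and}\qquad t_{\rm mix}\,t_{\rm var}^{\,2n-1}\ge c\,|\mathcal S|^2. \tag{2}$$

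*Conversely, for all integers $w,M\ge2$ there is a grid world of side $\nu=Mw$, with $K=2$, such that*

$$t_{\rm var}\asymp w,\qquad t_{\rm mem}\asymp|\mathcal S|/w^{n-1},\qquad t_{\rm mix}\asymp|\mathcal S|^2/w^{2n-1}.$$

Substituting $t_{\rm var}\le3t_{\rm mix}$ in (2) recovers $t_{\rm mix}\ge c|\mathcal S|^{1/n}$. It also shows that this rate is possible only when $t_{\rm var}\asymp|\mathcal S|^{1/n}$.

Theorem 1 allows bounded variance at the price of very slow mixing. In two or more dimensions, local noise removes this option.

**Theorem 2 (Variance Scaling).** *Let $n\ge2$. Every noisy grid world of side $\nu$ satisfies*

$$t_{\rm var}\ge c\,\nu^{1-\frac1{2n}}.$$

*Conversely, for each $\nu=M^{2n}$ with $M\ge2$ an integer, there is a noisy grid world, with $K$ depending only on $n$, in which $t_{\rm var}\le C\nu^{1-\frac1{2n}}$.*

In the plane, the smallest possible variance time is thus of order $\nu^{3/4}$. This is polynomial, but below the time $\nu$ needed to cross the grid. The condition $n\ge2$ is necessary, since a biased lazy walk on a circle has bounded $t_{\rm var}$.

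## 5 Bias, Noise And Regret During Scaling

**Short Rollouts:** The memory time controls myopic bias from typical starting states.

**Corollary 1.** *In the setting of (2), there is a reward in $[0,1]$ with the following property. For every $1\le t\le t_{\rm mem}/8$, the expected $t$-step average reward from $s_0$ has mean absolute error greater than $1/16$ as an estimate of $\rho$, where $s_0\sim\mu$.*

**Monte Carlo And Bootstrapping:** The variance time controls the error that remains after this bias has decayed.

**Corollary 2.** *In every sufficiently large noisy grid world with $n\ge2$, there is a reward in $[0,1]$ whose temporal-difference error, at the exact bias function, has variance at least $c\nu^{1-1/(2n)}$. For all large $H$, its $H$-step Monte Carlo average has mean squared error at least $c\nu^{1-1/(2n)}/H$.*

**Regret:** Definition 2 of [1] expresses polynomial mixing as a polynomial factor in the lower bound on

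$${\rm Regret}(H)=H\rho^*-\mathbb E\sum_{t<H}r(s_t),$$

where $\rho^*$ is the optimal reward rate. The minimax lower bound of Jaksch et al. [2] uses specially built MDPs, so it does not apply directly to a given family. We prove a version that does.

For $0<\delta\le1$, let $\mathbb C(P,\delta)$ be the class of MDPs on $(\mathcal S,\mathcal A)$ that satisfy Assumption 1, have state rewards in $[0,1]$, and whose transition law at each $(s,a)$ is within total variation $\delta/t_{\rm mem}$ of $P(s,\cdot)$.

**Theorem 3.** *Let $P$ be $(n,K)$-scalable, with $|\mathcal S|\ge80K$ and $|\mathcal A|\ge2$. Let $H\ge Ct_{\rm mem}|\mathcal S||\mathcal A|/\delta$. Every learner started from $\mu$, even one that knows $P$ and the reward, has*

$${\rm Regret}(H)\ \ge\ c\sqrt{\delta\,t_{\rm mem}\,|\mathcal S||\mathcal A|H}$$

*on some member of $\mathbb C(P,\delta)$ in which every stationary policy induces an $(n,C)$-scalable chain.*

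For fixed $\delta$, Theorem 1 makes the factor multiplying $\sqrt{|\mathcal S||\mathcal A|H}$ at least $c|\mathcal S|^{1/(2n)}$. It is at least $c|\mathcal S|^{1/2}$ when the variance is bounded.

In the other direction, Boone and Zhang [3, Theorem 1] give an algorithm for weakly communicating MDPs with optimal bias span at most $\beta$, where $\beta\ge1$. For $H\ge\beta^5$ it achieves

$${\rm Regret}(H)\in\tilde O\big(\sqrt{\beta|\mathcal S||\mathcal A|H}+\beta|\mathcal S|^{5/2}|\mathcal A|^{3/2}H^{9/20}\big). \tag{3}$$

For small fixed $\delta$ and large $H$, this matches Theorem 3 up to logarithms around every chain in Example 2 below (Appendix B.7).

## 6 Environments That Attain The Bounds

**Example 2 (A Cycle Of Tasks).** Let $\nu=Mw$ and $N=M^n$. Write each coordinate as $z_jw+o_j$, with $0\le z_j<M$ and $0\le o_j<w$. Give the cube with digits $(z_1,\dots,z_n)$ the index $z=\sum_jz_jM^{j-1}\in\mathbb Z_N$. With probability $1/w$, the agent jumps to a uniform state of cube $z+1$. Otherwise it stays put. Jumps have length at most $2w$ and $\mu$ is uniform, so this is a grid world with $K=2$. It attains Theorem 1.

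Lattice noise would damage this clock, because adjacent cubes can have very different indices. The next example limits the damage by placing buffers between them.

**Example 3 (Buffered Tasks).** Let $n\ge2$, $w=M^{2n-1}$, $\nu=Mw$ and $b=w/M$. The *room* $\mathcal R_z$ consists of the states of cube $z$ with all $o_j<w-b$. The other states form the *buffer*, which is at most a fraction $n/M$ of $\mathcal S$.

Interpolate the room index across the buffer by

$$\vartheta(s)=\sum_{j=1}^nM^{j-1}\Big(z_j+e_j\,\frac{(o_j-w+b+1)_+}{b}\Big)\in\mathbb R/N\mathbb Z .$$

Here $e_j=1$, except that $e_j=1-M$ when $j<n$ and $z_j=M-1$. Put $z(s)=\lfloor\vartheta(s)\rfloor$ and $\mathcal Z_z=\{s:z(s)=z\}\supseteq\mathcal R_z$. There are three kinds of move:

- **Task switches:** $k_1(s,s')=1/(w|\mathcal R_0|)$ for $s\in\mathcal R_z$ and $s'\in\mathcal R_{z+1}$.
- **Buffer exchange:** $k_2(s,s')=k_2(s',s)=1/(\nu|\mathcal R_0|)$ for $s\in\mathcal Z_z\setminus\mathcal R_z$ and $s'\in\mathcal R_z$.
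- **Noise:** $k_3(s,s')=1$ for lattice neighbors.

Set $P=c_0(k_1+k_2+k_3)$ off the diagonal, with $c_0=1/(2(1+4^n+2n))$, and put the remaining probability on the diagonal. This chain attains Theorem 2.

## 7 Outlook For Continual RL

**Regular Schedules:** Regular task switching can reduce the noise in policy evaluation. Theorem 1 gives its exact cost in mixing time, and Theorem 2 gives the limit imposed by local noise.

**Limitations:** The variance time is a maximum over rewards, and a particular reward may be easier. Our hypotheses require the steady state to be spread over the state space. Finally, Examples 2 and 3 use rare long jumps, with bounded mean step length. The lower bounds apply to nearest-neighbor grid worlds, but we do not prove that they are sharp within that subclass.

## A Connections To Earlier Work

**Mixing Times In RL:** The scaling viewpoint, residence times and the square–cube idea come from [1]. The follow-up [4] relates mixing times to the context length of a policy. Optimal regret upper bounds are known in terms of the bias span [3] and the cumulative variance [5]. Those results take span and variance as given. Ours show how large scale forces such quantities to be.

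**Non-Reversible Chains:** Under Definition 2, the endpoint $t_{\rm mix}\ge c\nu$ follows from the classical bottleneck bound [6], and we do not claim it as new. Limits on non-reversible acceleration of mixing and relaxation appear in [7–9]. In particular, Chatterjee [8] shows that translation-invariant nearest-neighbor walks on $\mathbb Z_\nu^n$ have relaxation time $\Omega(\nu^{2n/(n+1)})$. Lower bounds on mixing or relaxation do not by themselves bound the variance from below, as the biased walk on a circle shows.

**Variance Against Mixing:** That small variance can accompany slow mixing was observed in [10, 11]. We know of no earlier inequality like (2), and no earlier determination of the exponent in Theorem 2.

**Borrowed Techniques:** The martingale decomposition through the Poisson equation and randomly shifted partitions are standard. Our rotating test function is in the spirit of Wilson's complex eigenfunction method [13]. The recursion in B.5 is a De Giorgi-type iteration. The comparison in B.6 is in the spirit of the variational formulas in [12]. The change of measure in B.7 follows [2, 14].

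## B Detailed Proofs

For any function $u$,

$$u(s_t)-u(s_0)=W_t-\sum_{k<t}Lu(s_k), \tag{4}$$

where $W$ is a martingale with $W_0=0$ and $\mathbb EW_t^2=t\,\sigma^2(Lu)$.

### B.1 Proof Of Proposition 1 And The Corollaries

**(a)** The identity follows from stationarity. Also $2\mathcal E(u)=\sigma^2(Lu)+\|Lu\|_2^2$. For nonconstant $u$, rescale so that $\|Lu\|_\infty=1/2$. Then $1/2+Lu$ is a reward in $[0,1]$, so $2\mathcal E(u)\le t_{\rm var}$.

**(b)** Take independent uniform signs $\xi_i$ and put $r=(1+\sum_i\xi_i\mathbf 1_{\mathcal R_i})/2$. Since $\sigma^2$ is a quadratic form that ignores constants, the average of $\sigma^2(r)$ over the signs is $\frac14\sum_i\sigma^2(\mathbf 1_{\mathcal R_i})$.

**(c)** From time $kt_{\rm mix}$ on, the distance to $\mu$ is at most $2^{-k}$ [6, Chapter 4]. For $r$ with values in $[0,1]$, the series $h_r=\sum_tP^t\bar r$ therefore gives $\|h_r\|_\infty\le2t_{\rm mix}$. Hence

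$$\sigma^2(r)\le2\mathcal E(h_r)=2\langle h_r,r-\tfrac12\rangle\le2t_{\rm mix},$$

and $t_{\rm var}\le3t_{\rm mix}$.

Next let $g$ satisfy (1) with $T=t_{\rm mem}>0$. Since $\|LP^tg\|_\infty\le2/T$, part (a) gives

$$\|P^t\bar g\|_2^2-\|P^{t+1}\bar g\|_2^2\le16t_{\rm var}/T^2.$$

The squared norm starts at no less than $1/16$. At time $4t_{\rm mix}$ it is at most $1/64$. Thus $3/64\le64\,t_{\rm mix}t_{\rm var}/T^2$.

**(d)** The reward $1/2+(T/4)Lg$ lies in $[0,1]$ and has bias $T\bar g/4$. Moreover ${\rm sp}(g)\ge2\|\bar g\|_1\ge1/2$. ∎

**Corollary 1.** Take $r=(1+g)/2$. Since $\|P^kg-g\|_\infty\le2k/T$,

$$\Big\|\frac1t\sum_{k<t}P^kr-\rho\Big\|_1\ge\frac18-\frac{t-1}{2T}>\frac1{16}.\qquad∎$$

**Corollary 2.** The temporal-difference error $r(s_0)-\rho+h_r(s_1)-h_r(s_0)$ equals $h_r(s_1)-Ph_r(s_0)$. Both claims now follow from Theorem 2 and the two expressions for $\sigma^2(r)$. ∎

### B.2 Proof Of Proposition 2

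**Proof Sketch:** Between visits to $\mathcal R$, the bias of $\mathbf 1_{\mathcal R}$ rises at an almost constant speed. We wrap it around a circle and average over time.

Put $\alpha=\mu(\mathcal R)$, let $h$ be the bias of $\mathbf 1_{\mathcal R}$, and define

$$\phi=\exp\big(3ih/(\alpha T)\big).$$

If the trajectory avoids $\mathcal R$ before time $T$, then (4) gives $h(s_t)-h(s_0)=\alpha t+W_t$ for all $t\le T$. Consequently, for $0\le t\le T$,

$$\mathbb E\big|\phi(s_t)-e^{3it/T}\phi(s_0)\big|\le2q_T(\mathcal R)+\frac{3\sqrt{T\sigma^2(\mathbf 1_{\mathcal R})}}{\alpha T}\le\frac1{10}. \tag{5}$$

At $t=T$, stationarity gives $|1-e^{3i}|\,|\mu(\phi)|\le0.1$. Hence $|\mu(\phi)|\le0.06$.

Let $G=\frac1T\sum_{t<T}P^t\phi$ and $\kappa=\frac1T\sum_{t<T}e^{3it/T}$. Then

$$|\kappa|=\frac{\sin(3/2)}{T\sin(3/(2T))}\ge0.66.$$

Jensen's inequality and (5) give $\|G-\kappa\phi\|_1\le0.1$. Since $|\phi|=1$ and $\mu(G)=\mu(\phi)$,

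$$\|G-\mu(G)\|_1\ge0.66-0.1-0.06=\tfrac12 .$$

Also $|G|\le1$ and $LG=(\phi-P^T\phi)/T$. So the real or the imaginary part of $G$ satisfies (1). ∎

### B.3 Proof Of Proposition 3

Assume $t_{\rm var}\le10^{-7}\tau$. Let $Q_i=\mathbb P(s_0\notin\mathcal R_i,\ s_1\in\mathcal R_i)$, so that $\sum_iQ_i=1/\tau$. By Proposition 1(b),

$$\sum_i\Big(\frac{\sigma^2(\mathbf 1_{\mathcal R_i})}{4t_{\rm var}}+\tau Q_i\Big)\le2=2\sum_i\mu(\mathcal R_i).$$

Some region $\mathcal R_i$, of mass $\alpha\le m$, therefore has $\sigma^2(\mathbf 1_{\mathcal R_i})\le8t_{\rm var}\alpha$ and $Q_i\le2\alpha/\tau$. With $T=\lceil\tau/(160\alpha)\rceil$,

$$q_T(\mathcal R_i)\le\alpha+(T-1)Q_i\le\frac1{40},\qquad 8t_{\rm var}\alpha\le\frac{\alpha\tau}{576000}\le\frac{\alpha^2T}{3600}.$$

Proposition 2 gives $t_{\rm mem}\ge T\ge\tau/(160m)$. ∎

### B.4 Proof Of Theorem 1

**Proof Sketch:** A coarse partition gives memory of order $\nu$. A partition whose residence time just exceeds the variance gives the second bound on memory. We then compute the three times in Example 2.

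**The Coarse Scale.** Let $\ell_0=\lfloor(|\mathcal S|/(80K))^{1/n}\rfloor\ge c\nu$. At every scale $\ell\le\ell_0$, the regions have mass at most $1/80$.

At scale $\ell_0$, choose a union $U$ of regions with $1/2\le\mu(U)\le1/2+1/80$, and put $\phi=2\mathbf 1_U-1$. Then $\|\bar\phi\|_1\ge0.99$ and $\|P^t\phi-\phi\|_1\le2tK/\ell_0$. For $T=\lceil\ell_0/(4K)\rceil$, the function $g=\frac1T\sum_{t<T}P^t\phi$ has $\|\bar g\|_1\ge0.49$ and satisfies (1). Hence $t_{\rm mem}\ge c\nu$.

**The Variance Scale.** Let $\ell=\lceil10^7Kt_{\rm var}\rceil$. If $\ell>\ell_0$, then $t_{\rm var}\ge c\nu$, so $|\mathcal S|/t_{\rm var}^{n-1}\le C\nu$ and the previous bound suffices. Otherwise, Proposition 3 at scale $\ell$ gives

$$t_{\rm mem}\ge\frac{|\mathcal S|}{160K^2\ell^{n-1}}\ge\frac{c\,|\mathcal S|}{t_{\rm var}^{n-1}}.$$

Squaring and applying Proposition 1(c) completes the proof of (2).

**Sharpness.** In Example 2, fix a reward $r$ in $[0,1]$, and let $m_z$ be the mean of $h_r$ on cube $z$. For $s$ in cube $z$, the equation $Lh_r=\bar r$ reads

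$$h_r(s)=m_{z+1}+w\,\bar r(s).$$

Thus $h_r(s)$ is within $w$ of both $m_z$ and $m_{z+1}$, and each jump changes $h_r$ by at most $2w$. It follows that $\sigma^2(r)\le2\mathcal E(h_r)\le4w$ and ${\rm sp}(h_r)\le2wN$. So $t_{\rm var}\le5w$ and $t_{\rm mem}\le16wN$.

The number of jumps by time $t$ is ${\rm Binomial}(t,1/w)$. Modulo $N$, its $k$th Fourier coefficient, for $|k|\le N/2$, has squared modulus

$$\Big(1-\tfrac2w\big(1-\tfrac1w\big)\big(1-\cos\tfrac{2\pi k}N\big)\Big)^t\le e^{-8tk^2/(wN^2)}.$$

Given any positive number of jumps, the state is uniform in its cube. Cauchy–Schwarz and Plancherel's identity now give $t_{\rm mix}\le CwN^2$. Since $N=|\mathcal S|/w^n$, (2) forces all three upper bounds to be tight. ∎

### B.5 Proof Of Theorem 2: The Lower Bound

**Proof Sketch:** We prove that

$$t_{\rm mem}\le C\,t_{\rm var}\sqrt\nu \tag{6}$$

unless $t_{\rm var}$ is already at least of order $\nu$. Take a slowest function. Most of the mass near each of its levels must sit in a few boxes, or Proposition 2 would produce a slower function. The level sets must nevertheless cut the whole grid. The function is therefore steep on a small set, and noise turns this steepness into variance.

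Write $V=t_{\rm var}$ and $T=t_{\rm mem}$. Let $w=\lfloor\epsilon\nu\rfloor$, where $\epsilon=\epsilon(n,K)$ is small and will be fixed in Step 4. Until then, constants do not depend on $\epsilon$. We may assume that $\nu$ is large and that $V\le w$, since otherwise the theorem is immediate. Theorem 1 gives $T\ge c\nu$, so we may also assume $w\le T$.

Let $g$ satisfy (1), and put $\theta=Tg/2$. Then

$$|L\theta|\le1,\qquad 2\mathcal E(\theta)\le4V,\qquad{\rm sp}(\theta)\le T,\qquad\|\bar\theta\|_1\ge T/8 .$$

Give $\mathcal S$ the metric $d'(s,s')=\max\{d(s,s'),|\theta(s)-\theta(s')|\}$. Let $F^x$ denote the closed $x$-neighborhood of a set $F$ in this metric.

Partition the grid into boxes with sides between $w$ and $2w$. A *cell* is a nonempty intersection of a box with a set $\{jw\le\theta<(j+1)w\}$, $j\in\mathbb Z$. A $d'$-ball of radius $w$ meets at most $C$ cells.

**Step 1: Counting Visits.** We claim that for every $F\subseteq\mathcal S$ and every real $1\le x\le w$,

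$$\sum_{\text{cells }B}q_w(B\cap F)\le C\,\frac wx\Big(\mu(F^x)+\frac Vx\Big). \tag{7}$$

Let $t=\lceil x/(8K)\rceil\le x$, and let $\zeta_B$ be the first visit to $B\cap F$. Let $A_B$ be the event that $\zeta_B<t$ and that the next $t-1$ steps have total $d$-length at most $x$. The strong Markov property and Markov's inequality give $\mathbb P(A_B)\ge\frac78q_t(B\cap F)$.

Let $W$ be the martingale in (4) for $\theta$, and put $W^*=\max_{k<2t}|W_k|$. Doob's inequality gives $\mathbb E(W^*)^2\le32tV$.

Suppose $A_B$ holds and $W^*\le x/4$. During the $t-1$ steps after $\zeta_B$, the value of $\theta$ moves by at most $2W^*+t-1\le x$. So the trajectory lies in $(B\cap F)^x$ for at least $t$ of its first $2t$ times. By Markov's inequality,

$$\sum_B\mathbb P(A_B,\ W^*\le x/4)\le2\sum_B\mu\big((B\cap F)^x\big)\le C\mu(F^x).$$

Whenever $A_B$ holds, $B$ is within $d$-distance $x$ of $s_{t-1}$. This leaves at most $C$ possible boxes. Before time $t$, the values of $\theta$ lie in an interval of length $2W^*+t$. So at most $C(1+W^*/w)$ of the events $A_B$ occur together. When $W^*>x/4$, this number is at most $C(W^*/x)^2$. Hence

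$$\sum_B\mathbb P(A_B,\ W^*>x/4)\le CtV/x^2\le CV/x .$$

Finally, $q_w\le\lceil w/t\rceil q_t$ by stationarity. This proves (7).

**Step 2: Rarely Visited Cells Create Variance.** Call a cell $B$ *heavy* if $q_w(B)\ge w/(80T)$. Taking $F=\mathcal S$ and $x=w$ in (7) shows that there are at most $CT/w$ heavy cells.

Let $E$ be a nonempty subset of a cell that is not heavy, and put $T'=w\lfloor1/(40q_w(E))\rfloor$. Then $q_{T'}(E)\le1/40$ and $T'\ge w/(80q_w(E))>T$. Since $T=t_{\rm mem}$, the variance hypothesis of Proposition 2 must fail for $E$ and $T'$. That is,

$$\sigma^2(\mathbf 1_E)\ge c\,w\,\mu(E)^2/q_w(E).$$

Now let $F$ avoid all heavy cells. Summing over the cells that meet $F$, and using Cauchy–Schwarz, Proposition 1(b) and (7), we get

$$\mu(F)^2\le\sum_B\frac{\mu(B\cap F)^2}{q_w(B\cap F)}\sum_Bq_w(B\cap F)\le C\,\frac Vx\Big(\mu(F^x)+\frac Vx\Big). \tag{8}$$

**Step 3: Little Mass Lies Far From The Heavy Cells.** Let $F(x)$ be the set of states at $d'$-distance greater than $x$ from every heavy cell. Put $y(x)=x\,\mu(F(x))/V$. Since $F(2x)^x\subseteq F(x)$, (8) gives

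$$y(2x)^2\le C_1\big(1+y(x)\big)\qquad(1\le x\le w).$$

For $x\le2$ we have $y(x)\le2$. Start from the value $w2^{-k}$ that lies in $[1,2)$ and double repeatedly. By induction, $y$ stays at most $\max\{2,2C_1\}$. Therefore

$$\mu(F(w))\le CV/w. \tag{9}$$

**Step 4: Crossing The Levels.** Consider the $n\nu^{n-1}$ axis-parallel lines $\Lambda$ of the grid. The Efron–Stein inequality for the uniform measure gives

$$\frac{T^2}{64K}\le{\rm Var}_{\rm unif}(\theta)\le\nu^{1-n}\sum_\Lambda{\rm sp}(\theta|_\Lambda)^2 .$$

Since ${\rm sp}(\theta)\le T$, we get $\sum_\Lambda{\rm sp}(\theta|_\Lambda)\ge cT\nu^{n-1}$.

For a lattice edge $e$, let $I_e$ be the interval between the values of $\theta$ at its endpoints. On each line, these intervals cover $[\min_\Lambda\theta,\max_\Lambda\theta]$. Because the grid world is noisy,

$$\sum_e|I_e|^2\le C\nu^n\mathcal E(\theta)\le C\nu^nV.$$

We bound the length covered, summed over lines, for three classes of edges.

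- *Edges with $|I_e|>w$.* These cover at most $\sum_e|I_e|^2/w\le C\nu^nV/w$.
- *Edges with both endpoints in $F(w)$.* By (9) there are at most $C\nu^nV/w$ of them. By Cauchy–Schwarz they cover at most $C\nu^nV/\sqrt w$.
- *All other edges.* Each has $|I_e|\le w$ and an endpoint within $d'$-distance $w$ of a heavy cell. For a given heavy cell, such edges lie on at most $Cw^{n-1}$ lines, and their intervals lie in one interval of length $5w$. In total they cover at most $C(T/w)\,w^{n-1}\,w=CTw^{n-1}$.

We conclude that

$$cT\nu^{n-1}\le CTw^{n-1}+C\nu^nV/\sqrt w .$$

As $n\ge2$, we can fix $\epsilon$ so small that the first term on the right is at most half the left side. This proves (6). Theorem 1 then gives $c\nu^n/V^{n-1}\le CV\sqrt\nu$, that is, $V^n\ge c\nu^{n-1/2}$. ∎

### B.6 Proof Of Theorem 2: Sharpness

**Proof Sketch:** We solve the Poisson equation on the cycle of rooms in Example 3 and interpolate the solution using $\vartheta$. Both this approximation and its error have energy $O(w)$, where $w=\nu^{1-1/(2n)}$.

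**The Chain Is A Noisy Grid World.** Fix the offsets $(o_j)$ and the set $J=\{j:z_j=M-1\}$. Then $\vartheta$ is a constant plus $\sum_{j\notin J}z_jM^{j-1}$, and these integers are distinct modulo $N$. Hence

$$|\mathcal Z_z|\le2^nw^n\le4^n|\mathcal R_0|.$$

The row sums of $k_1,k_2,k_3$ are therefore at most $1/w$, $4^n/\nu$ and $2n$. The corresponding moves have length at most $2w$, $\nu$ and $1$. Each $k_i$ has equal row and column sums at every state, so $\mu$ is uniform. Thus $P$ is a noisy grid world with $K$ depending only on $n$.

Define

$$L_iu(s)=\sum_{s'}k_i(s,s')\big(u(s)-u(s')\big),\qquad\mathcal E_i(u)=\frac1{2|\mathcal S|}\sum_{s,s'}k_i(s,s')\big(u(s)-u(s')\big)^2 .$$

Then $L=c_0\sum_iL_i$ and $\mathcal E=c_0\sum_i\mathcal E_i$. The operators $L_2$ and $L_3$ are symmetric.

**An Approximate Bias.** Fix a reward $r$ in $[0,1]$. Let $f$ vanish on the buffer and take the value

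$$f_z=|\mathcal R_0|^{-1}\sum_{s\in\mathcal Z_z}\bar r(s)$$

on $\mathcal R_z$. Then $|f_z|\le4^n$ and $\sum_zf_z=0$. So we can choose $(m_z)_{z\in\mathbb Z_N}$ with $c_0(m_z-m_{z+1})=wf_z$.

Extend $m$ piecewise linearly to a $Cw$-Lipschitz function on $\mathbb R/N\mathbb Z$, and put $v=m\circ\vartheta$. Then $c_0L_1v=f$.

A move of type $k_1$ or $k_2$ changes $v$ by at most $Cw$. Hence $\mathcal E_1(v)+\mathcal E_2(v)\le Cw$. A lattice edge changes $\vartheta$ by at most $M^{n-1}/b=M^{1-n}$, and changes it only if the edge touches the buffer. Hence

$$\mathcal E_3(v)\le CM^{-1}\big(wM^{1-n}\big)^2=Cw .$$

**The Error.** Let $u=h_r-v$, so that

$$Lu=\bar r-f-c_0(L_2+L_3)v.$$

Let $\tilde u(s)$ be the mean of $u$ over $\mathcal R_{z(s)}$. The definition of $f$ gives $\langle u,\bar r-f\rangle=\langle u-\tilde u,\bar r\rangle$.

For independent random variables $X,Y$ we have $\mathbb E(X-Y)^2\ge{\rm Var}X$. Apply this to $k_1$, and Jensen's inequality to $k_2$:

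$$\|(u-\tilde u)\mathbf 1_{\rm rooms}\|_2^2\le2w\,\mathcal E_1(u),\qquad\|(u-\tilde u)\mathbf 1_{\rm buffer}\|_2^2\le\nu\,\mathcal E_2(u).$$

The buffer has mass at most $n/M=nw/\nu$. Cauchy–Schwarz therefore gives $\|u-\tilde u\|_1\le C\sqrt{w\,\mathcal E(u)}$. Consequently

$$\mathcal E(u)=\langle u,Lu\rangle\le\|u-\tilde u\|_1+c_0\sum_{i=2,3}\sqrt{\mathcal E_i(u)\mathcal E_i(v)}\le C\sqrt{w\,\mathcal E(u)}.$$

So $\mathcal E(u)\le Cw$, and $\sigma^2(r)\le2\mathcal E(h_r)\le4\mathcal E(u)+4\mathcal E(v)\le Cw$. ∎

### B.7 Proof Of Theorem 3

**Proof Sketch:** We add rare resets to $P$. At each state, one hidden action tilts the reset toward high values of a slow function. Each reset affects the reward for about $t_{\rm mem}$ steps, but information about the hidden action arrives only at resets.

**The Instances.** Let $g$ satisfy (1) with $T=t_{\rm mem}\ge1$. Put

$$p=\delta/T,\qquad\eta^2=\frac{|\mathcal S||\mathcal A|}{2KpH},\qquad u=T\bar g/8 .$$

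The condition on $H$ ensures that $\eta\le1/4$ and $pH\ge256|\mathcal S|$. Define

$$P_0(s,\cdot)=(1-p)P(s,\cdot)+p\mu,\qquad P_1(s,\cdot)=(1-p)P(s,\cdot)+p(1+\eta\bar g)\mu .$$

Choose $a^*(s)\in\mathcal A$ uniformly and independently for each $s$. At $s$, action $a^*(s)$ uses $P_1$ and all other actions use $P_0$. The reward is

$$r=\tfrac12+(I-P_0)u=\tfrac12+(1-p)Lu+pu\in[0,1].$$

Both reset laws lie between $\mu/2$ and $3\mu/2$. The steady state of any stationary policy has the form $p\sum_k(1-p)^k\lambda P^k$, where $\lambda$ is a mixture of these laws. It is therefore at most $3\mu/2$. Since $p\le C/\nu$ by Theorem 1, the original partitions show that the induced chain is $(n,C)$-scalable.

**Regret And Mistakes.** The function $P_1u-P_0u$ is the constant

$$\gamma=\delta\eta\|\bar g\|_2^2/8\ge\delta\eta/128 .$$

Telescoping $u(s_t)$ shows that $\rho^*=1/2+\gamma$ and

$${\rm Regret}(H)\ge\gamma\,\mathbb E\,\#\{t<H:a_t\ne a^*(s_t)\}-T/4. \tag{10}$$

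**Visits Cannot Be Avoided.** Fix $s$ with $\mu(s)\ge1/(2|\mathcal S|)$. Generate each transition in one of three ways: a $P$-step with probability $1-p$, a *fresh* reset drawn from $\mu$ with probability $p/2$, or an action-dependent reset with probability $p/2$. Count time $0$ as a fresh reset.

Let $Y_t$ indicate that $s_t=s$ and that the latest reset was fresh. For every learner, $\mathbb EY_t\ge\mu(s)/2$. Given a reset in $(t,t+k]$, the variable $Y_{t+k}$ is independent of $Y_t$. Hence ${\rm Cov}(Y_t,Y_{t+k})\le(1-p)^k\,\mathbb EY_t$.

The sum $Y=\sum_{t<H}Y_t$ therefore has ${\rm Var}\,Y\le2\mathbb EY/p$. Put $k_s=\lfloor H\mu(s)/4\rfloor\ge H\mu(s)/8$. Chebyshev's inequality gives

$$\mathbb P(s\text{ is visited fewer than }k_s\text{ times})\le\frac{16}{pH\mu(s)}\le\frac18 .$$

**The Hidden Action Is Hard To Find.** Fix $a^*$ at all states other than $s$. Let $\mathbb P_a$ be the law with $a^*(s)=a$. Let $\mathbb P_\varnothing$ be the law in which every action at $s$ uses $P_0$. Let $Z_a$ count the uses of $a$ among the first $k_s$ visits to $s$ before time $H$.

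Convexity of relative entropy, with $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, gives ${\rm KL}(P_0(s,\cdot)\,\|\,P_1(s,\cdot))\le p\eta^2$. Stop the history after the $k_s$th action at $s$, or at time $H$. By the chain rule, the stopped laws satisfy ${\rm KL}(\mathbb P_\varnothing\|\mathbb P_a)\le p\eta^2\,\mathbb E_\varnothing Z_a$.

Definition 2 with $\ell=1$ gives $\mu(s)\le K/|\mathcal S|$. Pinsker's and Jensen's inequalities now yield

$$\frac1{|\mathcal A|}\sum_a\mathbb E_aZ_a\le\frac{k_s}{|\mathcal A|}+k_s\sqrt{\frac{p\eta^2k_s}{2|\mathcal A|}}\le\frac34k_s .$$

Averaged over $a^*$, the expected number of mistakes at $s$ is thus at least $(\frac78-\frac34)k_s\ge H\mu(s)/64$. The states considered have total mass at least $1/2$. By (10), some choice of $a^*$ has

$${\rm Regret}(H)\ge\frac{\gamma H}{128}-\frac T4\ge2^{-14}\sqrt{\frac{\delta T|\mathcal S||\mathcal A|H}{2K}}-\frac T4 .$$

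The condition on $H$ absorbs the last term. ∎

**Tightness Around Example 2.** There, every reward in $[0,1]$ has bias span at most $\beta=2wN\le Ct_{\rm mem}$. Take a member of $\mathbb C(P,\delta)$, with optimal chain $P'$ and optimal bias $h^*$. Then

$$Lh^*=r-\rho^*+(P'-P)h^*.$$

The right side has span at most $1+2p\,{\rm sp}(h^*)$, so ${\rm sp}(h^*)\le\beta(1+2p\,{\rm sp}(h^*))$. For small enough $\delta=\delta(n)$ we have $2p\beta\le1/2$, and hence ${\rm sp}(h^*)\le2\beta\le Ct_{\rm mem}$. For large $H$, the upper bound (3) then matches Theorem 3 up to logarithmic factors. ∎
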